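# An O(√log k)-approximation algorithm for metric multi-index transportation problems with diameter costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the axial $k$-index transportation problem, integer demands on the elements of $k$ sets must be met by clusters that contain one element of each set. We consider the case where the cost of a cluster is its diameter and the distances satisfy the triangle inequality. Queyranne and Spieksma showed that their hub heuristics find integer solutions within a factor $k-1$ of the optimum.

We give a randomized heuristic that runs in expected polynomial time and finds an integer solution whose expected cost is $O(\sqrt{\log k})$ times the optimum. The bound follows from a general worst-case theorem for decomposable costs. The exponent $1/2$ is best possible unless NP has randomized quasi-polynomial algorithms, even for unit demands and tree metrics.

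## 1. Introduction

Let $A_1,\dots,A_k$ be disjoint finite sets, $k\ge3$, and let $A=A_1\times\dots\times A_k$ be the set of *clusters*. Each $i\in A_r$ has a nonnegative integer demand $e_{ri}$, and all sets have the same total demand. The axial multi-index transportation problem is

$$(kTP)\qquad \min\Big\{\sum_{a\in A}c_ax_a:\ \sum_{a:\,a(r)=i}x_a=e_{ri}\ \text{ for all } r \text{ and } i\in A_r,\quad x\ge0\Big\}.$$

We write $OPT$ for its value. The *integer problem* also requires $x$ to be integer. With unit demands it is the $k$-index assignment problem.

The costs are *decomposable* if $c_a$ is a function of given symmetric, nonnegative distances between the elements of $a$. The main case here is the *diameter cost* $c_a=\max_{r\ne s}d(a(r),a(s))$. We use the triangle inequality in the form

$$d(i,i')\le d(i,i'')+d(i'',i')\quad\text{for } i,i',i''\text{ from three different sets.}\tag{1}$$

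The input consists of $k$, the distances and the demands, written in binary.

Crama and Spieksma [5] studied decomposable costs for $k=3$, and Bandelt, Crama and Spieksma [1] introduced hub heuristics for general $k$. Queyranne and Spieksma [15] extended these heuristics to $(kTP)$ and bounded their ratio by comparing $c_a$ with the *sum* of the distances from a hub element to the other elements. For diameter costs under (1), this gives the ratio $k-1$ [15, Theorem 4.3]. We know of no better published ratio that depends on $k$ alone. The standard alternative, embedding into random trees [8], loses a factor logarithmic in the total number of elements.

We compare $c_a$ with the *largest* distance from the hub instead, and obtain three results.

1. A general bound for costs that are comparable to this largest distance (Theorem 3.7).
2. For diameter costs under (1), an integer solution of expected cost $O(\sqrt{\log k})\,OPT$, found in expected polynomial time (Theorem 4.1).
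3. For the integer problem with diameter costs, no constant ratio unless P = NP, and no ratio $(\log k)^{1/2-\delta}$ unless NP has quasi-polynomial algorithms (Theorem 4.2).

The implied constant is large, so the improvement is asymptotic in $k$. We claim no improvement for the other cost functions treated in [15].

The proofs adapt several known ideas. The linear program resembles Borgwardt's for Wasserstein barycenters [3]. Lemma 3.1 uses the moats of Goemans and Williamson [9], followed by a merging step in the spirit of [2]. Lemma 3.2 is a Whitney-type extension argument (cf. [13]), and Lemma 3.3 uses a potential as in the analysis of light spanners [4, 10]. The sampling in Lemma 3.5 follows Karger's cut-counting method [12]. The prices in Lemma 3.6 are a discrete version of those of Eisenberg and Gale [7]. The lower bound starts from a covering reduction of the kind used in [6, 14].

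Section 2 describes the heuristic, Section 3 analyzes it, and Section 4 treats diameter costs.

## 2. The Ball-Network heuristic

In Sections 2 and 3, $d$ denotes the shortest-path closure of the given distances on $X=\bigcup_rA_r$. We call the elements of $A_1$ *hubs*, and put

$$M_a=\max_r d(a(1),a(r)).$$

Consider the following linear program, in which $j$ ranges over the hubs and $R$ over the distances from $j$:

$$\begin{aligned}\min\ &\sum_{j,R}R\,w_{jR}\\ \text{s.t. }&\sum_Rw_{jR}=e_{1j},\qquad \sum_{i\in A_r:\,d(j,i)\le R}y_{jRi}=w_{jR}\quad(r\ge2),\\ &\sum_{j,R}y_{jRi}=e_{ri}\quad(r\ge2,\ i\in A_r),\qquad w,y\ge0.\end{aligned}\tag{2}$$

Let $W$ be its value. Every feasible $x$ gives a solution of (2) of value $\sum_aM_ax_a$. Conversely, for each pair $(j,R)$ we can combine the $k-1$ vectors $(y_{jRi})_{i\in A_r}$ greedily, as in Step 2 of the Single-Hub heuristic [15]. This gives a feasible $x^*$ of polynomial support with $\sum_aM_ax^*_a\le W$.

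Set aside $\lfloor x^*\rfloor$. The remaining demand in each set is an integer $n$, at most the size of the support. Split it into unit elements. The fractional part of $x^*$ solves (2) for this remainder, with value $W'\le W$.

If $W'=0$, perfect matchings of length zero complete the solution. Otherwise replace the distance between distinct elements by $\max\{1,\lceil nd/W'\rceil\}$. We obtain a *normalized instance*: demands are 1, $|A_r|=n$, $d$ is an integer metric, and we have a solution $(w,y)$ of (2) of value at most $2n$.

A *ball* $B=(c_B,R_B)$ has a centre and a radius $R_B\ge1$. We also regard it as the set $B(c_B,R_B)$ of points within distance $R_B$ of $c_B$. A *network* $v$ gives capacities $v_B\ge0$ to finitely many balls, and its cost is $\|v\|=\sum_Bv_BR_B$. A *flow* in $v$ sends at most $v_B$ in total from $c_B$ to points of $B$, for each $B$.

We say that $v$ *routes* a mass distribution $\mu$ *into* $\nu$ if some flow turns $\mu$ into a distribution between $0$ and $\nu$. Sets are identified with their counting measures. A ball *leaves* $Y$ if $c_B\in Y$ and $B\not\subseteq Y$, and $v(\delta Y)$ is the capacity of the balls leaving $Y$. By the max-flow min-cut theorem, $v$ routes $\mu$ into $\nu$ if and only if

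$$\mu(Y)\le\nu(Y)+v(\delta Y)\quad\text{for all }Y.\tag{3}$$

In particular, the network $w$ routes $A_1$ into every $A_r$.

In a *routing with toll*, mass may also move directly between any two points, at a price per unit equal to their distance. For integer data, an integer routing of least toll is a minimum-cost flow.

Let $\Lambda$ be the least power of two with $\Lambda\ge k$, and put $\lambda=\max\{12,\lceil\sqrt{6\ln\Lambda}\rceil\}$. The heuristic is as follows.

**Step 1.** Solve (2) and normalize the instance.

**Step 2.** Compute a laminar family $\mathcal D$. For each $S\in\mathcal D$, compute a *group* $G_S\subseteq S$ and a network $w_S$ (Lemmas 3.1 and 3.2). The groups partition $X$.

**Step 3.** Round each $w_S$ independently to an integer network $v_S$ (Lemma 3.5).

**Step 4.** For each $r\ge2$, go through $\mathcal D$ from small sets to large sets. Find an integer least-toll routing by $v_S$ of $A_1\cap G_S$ into the unused elements of $A_r\cap S$. Let $\mathcal N$ be $\sum_Sv_S$ together with a unit ball $(x,d(x,x'))$ for every unit moved directly from $x$ to $x'$.

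**Step 5.** Convert $\mathcal N$ into radii $R_j$ (Lemma 3.6). For each $r\ge 2$, match $A_1$ to $A_r$ so that the partner of $j$ is within distance $R_j$ of $j$. Each hub and its partners form a cluster.

The output is feasible for every outcome of Step 3. Indeed, Lemma 3.2 gives $|A_r\cap S|\ge|A_1\cap S|$, so Step 4 can be carried out. The network $\mathcal N$ then routes $A_1$ into every $A_r$, which is all that Lemma 3.6 requires.

The constructions below use linear programs, flows and greedy procedures of polynomial size, and Poisson variables with polynomially bounded rational means. The expected running time is therefore polynomial.

## 3. A general worst-case analysis

In the lemmas the instance is normalized, and all implied constants are absolute. The first two lemmas split the problem into groups that can be connected cheaply.

**Lemma 3.1.** *One can compute a laminar family $\mathcal D$, whose maximal members partition $X$, with the following properties. For $S\in\mathcal D$, the set $G_S$ of points of $S$ that lie in no child of $S$ is spanned by a tree $T_S$ of length $\ell_S$, and*

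(a) *$w(\delta S)<1$;*

(b) *$\operatorname{diam}S\le\ell_S$ and $\sum_S\ell_S\le16n$;*

(c) *$d(Q,G_S)>2\operatorname{diam}Q$ for every child $Q$ of $S$.*

**Proof.** Start with the partition of $X$ into singletons. Call a set $S$ *active* if $w(\delta S)\ge1$, and raise variables $z_S$ at unit rate for all active current sets. When the sets separating two points $x,x'$ have total value $d(x,x')$, join the two current sets by the edge $xx'$. Stop when no current set is active.

The sets left by a ball $B$ are nested, so they all separate $c_B$ from one point of $B$. Their total value is thus at most $R_B$, and $\sum_Sz_S\le\|w\|\le2n$.

Put the final sets in $\mathcal D$. To process $S\in\mathcal D$, mark two points at distance $\operatorname{diam}S$ and prune the tree spanning $S$ as follows. Suppose an inactive set $Q\subsetneq S$, formed during the process, has no marked point and is attached to the rest of the tree by exactly one edge. Then delete what is left of $Q$, and repeat. The remaining tree is $T_S$. The maximal deleted sets become the children of $S$ and are processed in the same way.

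At any moment before $S$ was formed, contracting the current sets turns $T_S$ into a tree with at most two inactive leaves. The active nodes of this tree therefore have average degree at most 2. Hence

$$\operatorname{diam}S\le\ell_S\le2\sum\{z_{S'}:S'\subsetneq S,\ S'\cap G_S\neq\emptyset\}.$$

Each $S'$ is counted for at most one $S$, so $\sum_S\ell_S\le4n$.

Finally, while some child $Q$ of some $S$ violates (c), remove $Q$ from $\mathcal D$ and attach $T_Q$ to $T_S$ by an edge of length at most $3\operatorname{diam}Q$. Each set is removed at most once, so at most $12n$ is added. □

Put $\epsilon_r(S)=|A_r\cap S|-|A_1\cap S|$.

**Lemma 3.2.** *One can compute networks $w_S$ with centres in $G_S$ and $\sum_S\|w_S\|=O(n)$ such that, for every $r\ge2$:*

(a) *$\epsilon_r(S)\ge0$, and $w_S$ routes $A_1\cap G_S$ into every $\nu\ge0$ on $S$ that agrees with $A_r$ on $G_S$ and has $\nu(Q)=\epsilon_r(Q)$ for all children $Q$;*

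(b) *$\sum_S\epsilon_r(S)\operatorname{diam}S=O(n)$.*

**Proof.** The integer $\epsilon_r(S)$ is nonnegative by (3) and Lemma 3.1(a). For $x\in S$, let $\hat x$ be a nearest point of $G=G_S$, and put $D(x)=d(x,\hat x)$. The *items* of $S$ are:

- the balls $(c,R)$ of $w$ for which $S$ is the smallest member of $\mathcal D$ containing them, each weighted by its capacity;
- the children $Q$ with $|Q|>1$, each with weight 1, an arbitrary $c\in Q$, and $R=\operatorname{diam}Q$.

An item of weight $\omega$ contributes capacity $12\omega R/(D(c)+R)$ to the ball $(\hat c,4(D(c)+R))$. If $|S|>1$, we also add a unit ball $(x,d(x,x'))$ for both orientations of each edge $xx'$ of $T_S$, and one unit ball of radius $\operatorname{diam}S$ centred in $G$. The total cost is $O(n)$.

We check (3) in the space $S$. It holds if $Y\cap G=\emptyset$ or $Y=S$. Otherwise put $Z=S\setminus Y$, and note that one of the added unit balls leaves $Y$. Define $\psi=1_Y$ on $G$, and

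$$\psi(x)=\min\{1,\ (d(x,Z)/D(x)-2)^+\}\quad\text{on }S\setminus G.$$

Let $\bar\psi$ equal $\psi$ on $G$, $\max_Q\psi$ on each child $Q$, and $0$ outside $S$. By Lemma 3.1(c), $\bar\psi$ vanishes on children not contained in $Y$. Applying (3) for $w$ to the level sets of $\bar\psi$ gives

$$|A_1\cap G\cap Y|-\nu(Y)\le\sum_{A_1}\bar\psi-\sum_{A_r}\bar\psi\le\sum_Bw_B\big(\bar\psi(c_B)-\min_B\bar\psi\big).$$

Balls leaving $S$ contribute less than 1, and balls inside a child contribute nothing. For the other balls, replace $\bar\psi$ by $\psi$. Since $w(\delta Q)<1$, the error is at most $\sum_Q(\max_Q\psi-\min_Q\psi)$.

The right side is thus at most 1 plus the weighted sum of the *drops* $\psi(x)-\psi(x')$ of the items. Here $x'$ minimizes $\psi$ on the item, and $x$ is the centre of the ball or maximizes $\psi$ on the child.

Consider an item with positive drop. As $\psi(x)>0$, we have $\hat c\in Y$; for a child this follows from $d(x,\hat c)\le2R+D(x)<2D(x)$. As $\psi(x')<1$, we have $d(x',Z)\le3D(x')$, and so $d(\hat c,Z)\le4(D(c)+R)$. Hence the ball contributed by the item leaves $Y$.

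If $R<D(c)/2$, the drop is at most $4d(x,x')/D(x)\le8R/D(c)$. Otherwise it is at most 1. In both cases it is at most $12R/(D(c)+R)$. This proves (a).

For (b), apply (a) from small sets to large sets, with fractional flows. All of $A_r$ is used in the end, so the networks of proper ancestors of $S$ deliver $\epsilon_r(S)$ units into $S$. Suppose a ball of $w_{S'}$ of radius $R$ delivers to $x$. By Lemma 3.1(c), the largest member of $\mathcal D$ that contains $x$ and lies strictly below $S'$ has diameter less than $R/2$, and diameters at least halve from parent to child. These diameters therefore sum to at most $R$. So the sum in (b) is at most $\sum_S\|w_S\|$. □

Subdivide the edges of all trees $T_S$ into unit edges, and extend $d$ by shortest paths. This adds $O(n)$ points and preserves the old distances. For the next three lemmas, fix $S$ with $|S|>1$. Let $\Gamma$ be the vertex set of its subdivided tree, and put $\ell=\ell_S$.

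A *chain* from $x$ to $x'$ is a sequence of balls in which the first is centred at $x$, each contains the next centre, and the last contains $x'$.

**Lemma 3.3.** *One can compute a family of balls of total radius $O(\ell)$ that contains, for all $x,x'\in\Gamma$, a chain from $x$ to $x'$ of total radius $O(d(x,x'))$.*

**Proof.** We grow a graph $H$, starting from the subdivided tree. At stage $t=1,2,4,\dots$, choose a maximal set of vertices at pairwise $H$-distance at least $t$. For all pairs $x,y$ in this set with $d(x,y)\le3t$ and $d_H(x,y)>30t$, simultaneously add the edge $xy$. Let $n_t$ be the number of endpoints of these edges.

After stage $t$, points at distance at most $t$ have $H$-distance at most $32t$. So $H$ ends with stretch at most 64, and the edges added at stage $t$ are longer than $t/2$. Take the balls $(x,1)$ for all $x\in\Gamma$, and $(x,3t)$ for the endpoints of stage $t$. It remains to prove $\sum_ttn_t=O(\ell)$.

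Regard edges as line segments. Let $\Phi_t\le\ell$ be the least length of a subtree $T$ of $H$, as it is before stage $t$, that comes within $H$-distance $t/8$ of every vertex. We claim that

$$\Phi_{64t}\le\Phi_t-tn_t/400.\tag{4}$$

Summing (4) over $t$ proves the lemma. For the claim we may assume $n_t>0$.

Root $T$, and let $T'$ consist of the points that have a descendant at distance $t/8$ along $T$. If $T'$ has $m$ leaves, it is shorter than $T$ by at least $mt/8$, and it is a union of at most $2m$ paths without interior branch points. Each of the $n_t$ endpoints $x$ has a projection $x'\in T'$ with $d_H(x,x')\le t/4$. These projections are at least $t/2$ apart.

On each path, split the projections into runs of 25, ignoring a remainder, and select the middle one of each run. At least $n_t/25-2m$ projections are selected. The intervals $I_x$ of radius $5t$ around them are disjoint and contain no branch points.

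For each selected $x$, fix a new edge $xy$. Then $y'\notin I_x$. Draw an arc from $x$ to $z$ if $y'\in I_z$. This digraph has no loops and has outdegree at most 1, so it is 3-colourable. Keep a largest colour class.

For each kept $x$ in turn, add a link from $x'$ to $y'$ through the new edge. The link has length at most $3.5t$ and closes a cycle that contains one half of $I_x$. Delete the interior of that half. This saves at least $t$, and leaves the other kept intervals and the ends of their links intact.

The resulting tree maps to a connected subset of the new graph that is within $8t$ of every vertex. The total saving is at least

$$mt/8+\tfrac t3(n_t/25-2m)^+\ge tn_t/400.\qquad\square$$

**Lemma 3.4.** (a) *For every network $v$ with centres in $\Gamma$, one can compute an integer network of cost $O(\|v\|+\ell)$ that can reproduce the effect of every flow of $v$ within $\Gamma$.*

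(b) *There are a constant $C_0$ and numbers $\kappa_s\ge0$, $s=2,4,8,\dots$, with $\sum_s\kappa_s=O(\ell)$ and the following property. Suppose $Y\subseteq\Gamma$ has pairwise distances at least $u$ and is covered by balls $(z,t_z)$ with $z\in\Gamma$, where $u\le t_z\le t$ are powers of two. Then*

$$u|Y|\le C_0\Big(\sum_zt_z+\sum_{u/8<s\le2t}\kappa_s\Big).$$

**Proof.** Say that $(x,R)$ is *inside* $(z,s)$ if $d(x,z)+R\le s$. Start with the cover $\mathcal C_1=\{(x,1):x\in\Gamma\}$. At stage $s=2,4,\dots$, as long as the current balls inside some $(z,s)$ with $z\in\Gamma$ have total radius at least $2s$, discard them and insert $(z,s)$. Let $\mathcal C_s$ be the resulting cover, and let $\kappa_s$ be the total radius discarded at this stage.

Each replacement lowers the total radius by at least half the amount discarded. Hence $\sum_s\kappa_s$, and also the total radius of all balls ever used, is at most $2|\Gamma|$.

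(a) Let $\mathcal H$ consist of the balls of Lemma 3.3 and the balls $(z,4\rho)$ for all $(z,\rho)$ ever used. For each ball $(c,R)$ of $v$, we find a subfamily of $\mathcal H$ of total radius $O(R)$ that contains chains from $c$ to all points of $\Gamma\cap B(c,R)$. Add the capacity of $(c,R)$ to each member of this subfamily, and at the end round all capacities up. This gives the required network.

Take a power of two $s\in[4R,8R)$, and consider the balls of $\mathcal C_s$ that meet $\Gamma\cap B(c,2R)$. If one of them, $(z,\rho)$, has $\rho\ge R$, take a chain from $c$ to $z$ followed by $(z,4\rho)$.

Otherwise they are all inside $(c,s)$ and have total radius less than $16R$. Call $(z,\rho)$ and $(z',\rho')$ adjacent if $d(z,z')\le\rho+\rho'+1$. Following the tree from a point of $\Gamma\cap B(c,R)$ towards $c$ shows that each component meeting this set either covers $c$ or has total radius at least $R/3$. So there are $O(1)$ such components.

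In each of them choose a rooted spanning tree, and take a chain from $c$ to the centre of the root. Include $(z,4\rho)$ for every member $(z,\rho)$. This ball contains the centre of every child of radius at most $\rho$. A child of larger radius $\rho'$ is reached by a chain of total radius $O(\rho')$. The total is $O(R)$.

(b) We may assume $|Y|\ge2$. If $u\ge8$, associate with $y\in Y$ the balls of $\mathcal C_{u/8}$ that meet $\Gamma\cap B(y,u/8)$. They cover a path of unit edges from $y$ to distance $u/8$, so their total radius is at least $u/24$. If $u<8$, associate with $y$ the ball $(y,1)$.

Different points receive disjoint families, and each associated ball is inside some $(z,2t_z)$. For a given $z$, those that survive stage $2t_z$ have total radius less than $4t_z$. The others are discarded at stages in $(u/8,2t]$. □

The next lemma is the only place where the factor $\lambda$ is lost. Put $V=\|w_S\|+\ell$. If $|S|=1$, we take $v_S=0$.

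**Lemma 3.5.** *One can sample an integer network $v_S$ of expected cost $O(\lambda V)$ with the following property. Let $U\subseteq G_S$ and $I\subseteq S$ be fixed sets such that $w_S$ routes $U$ into $I$, and put $V'=V+(|I|-|U|)\operatorname{diam}S$. Then the least toll for routing $U$ into $I$ by $v_S$ has expectation $O(V'/k)$.*

**Proof.** Let $t^*$ be the least power of two with $t^*\ge\operatorname{diam}S$. The *scales* are $1,2,4,\dots,t^*$. We may round each radius in $w_S$ up to a scale, capping it at $t^*$.

Choose nested sets $\Gamma=N_1\supseteq N_2\supseteq N_4\supseteq\cdots$, where $N_t$ is a maximal subset of $N_{t/2}$ with pairwise distances at least $t$. A *node* is a pair $(x,t)$ with $x\in N_t$, and it stands for the ball of radius $3t$ around $x$. For $t<t^*$, its parent is $(x',2t)$, where $x'$ is a nearest point of $N_{2t}$. Each $p\in\Gamma$ then has an ancestor $\pi_t(p)\in N_t$ within distance $2t$.

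We construct $v_S=v_1+3v_2+v_3+v_4$ without using $U$ or $I$, and then analyze it.

*The network $v_1$.* Apply Lemma 3.4(a) to $w_S$ with all radii multiplied by 4. The cost is $O(V)$.

*The network $v_2$.* Call $(x,t)$ *crowded* if $|N_t\cap B(x,6t)|>32C_0$. For a fixed $t$, take a maximal set $Z$ of crowded points more than $12t$ apart. The set $Y$ of points of $N_t$ within $16t$ of $Z$ contains all crowded points, and $|Y|\ge32C_0|Z|$. Lemma 3.4(b) gives $t|Y|\le2C_0\sum_{t/8<s\le32t}\kappa_s$. So the scales of all crowded nodes sum to $O(\ell)$.

A ball $(c,t)$ of $w_S$ has *type 1* if $(\pi_t(c),t)$ is crowded, and *type 2* otherwise. Put the capacity of each type 1 ball on this node, and round the totals up.

For a type 2 ball, add its capacity to a weight $g(x,t)$ for every $x\in N_t\cap B(\pi_t(c),6t)$. Then $\sum g(x,t)\,t=O(V)$. Give each node the interval $(\sigma,\sigma+g(x,t)]$, where $\sigma$ is the total weight of its proper ancestors. Add one unit of capacity to the node for each point of the lattice $\theta+\frac18\mathbb Z$ in its interval. The average cost over $\theta$ is $O(V)$, and we fix a best $\theta$.

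Finally, add one unit to a node $(x_0,t^*)$ whose ball contains $S$. The result is $v_2$, of cost $O(V)$. Call the nodes in its support *fixed*.

*The network $v_3$.* Give each node an independent Poisson capacity with mean $\lambda g(x,t)$. The expected cost is $O(\lambda V)$.

*The network $v_4$.* For each scale $u$ that is a power of $\Lambda$, consider the fixed nodes $(x,t)$ with $u\le t<\Lambda^2u$. Let $Y_u$ be the union of their sets $N_u\cap B(x,8t)$. Each fixed node, and each $\kappa_s$, is relevant to $O(1)$ values of $u$. Lemma 3.4(b) therefore gives

$$\sum_uu|Y_u|=O(V).\tag{5}$$

Take a spanning forest of the graph on $Y_u$ that joins points at distance at most $5u$, and call its components *pieces*. Then, for each of these fixed nodes $(x,t)$ and each $y\in N_u\cap B(x,6t)$, add the edge $xy$ unless its ends are already connected. Call the resulting forest $F_u$.

Suppose $xy$ is added. The image under $\pi_u$ of the tree path from $x$ to $y$ has steps of length at most $5u$, so it must leave $B(x,8t)$. Hence the pieces of $x$ and $y$ both have at least $t/(5u)$ points. Root the forest formed by the pieces and the added edges, and charge each added edge to its child piece. This shows that $F_u$ has length at most $35u|Y_u|$.

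Let $v_4$ provide capacity $\lambda$ in both directions along every edge of every $F_u$, and capacity $\lambda$ on the node $(x_0,t^*)$. By (5), its cost is $O(\lambda V)$.

*Moving the flow to nodes.* Fix a flow of $w_S$ that routes $U$ into $I$. The network $v_1$ can carry all deliveries to points of $G_S$. Every other delivery goes to a *sink* $i\in I\setminus G_S$, and we call it an *exit*. We use $\hat\imath$ and $D(i)$ as in Lemma 3.2.

Below, we redirect each exit of a ball $(c,t)$ so that it starts at another point of $\Gamma$. This point is always within $4t$ of $c$, so $v_1$ can also carry the transfer to it. The *scale* of a redirected exit is the scale of its node.

Move each type 1 exit to $(\pi_t(c),t)$, and call it *firm*. Move each type 2 exit to $(\pi_t(\hat\imath),t)$. The load on this node is at most its weight $g$, so its exits can be laid out as disjoint subintervals of its interval.

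For a sink $i$, the balls of the nodes $(\pi_{t'}(\hat\imath),t')$ with $t'\ge D(i)$ all contain $i$. Their intervals concatenate to an interval $(0,\sigma_i]$. Move each portion of a type 2 exit to $i$ to the node of the next lattice point in $(0,\sigma_i]$, if there is one, and call it *firm*. Each lattice point receives at most $1/8$, so $v_2$ carries all firm exits. The portions that are not moved are *loose*. They total at most $1/8$ for each sink.

Add a dummy source $\star$ with firm exits of scale $t^*$ that bring the inflow of every sink up to 1. Its supply is at most $|I|-|U|$. Let $m_i$ be the least scale such that the firm exits to $i$ of scale at most $m_i$ carry at least $1/2$. Those of scale at least $m_i$ then carry at least $3/8$, so

$$\sum_im_i=O(V').$$

If $D(i)\le m_i/\Lambda$, redirect all non-dummy exits to $i$ through $\hat\imath$, and pay the toll from there. The total toll for these sinks is $O(V'/k)$, and we need not consider them again.

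For any other sink $i$, distribute the loose exits of scale greater than $m_i$ proportionally over the firm exits of scale at most $m_i$. This increases firm loads by a factor of at most $5/4$. Firm exits of scale greater than $m_i$ stay as they are. Call the exits of scale at most $m_i$ *open*. At each sink, the open firm exits carry at least $1/2$ and the open loose exits at most $1/8$.

Assign $i$ to the largest power $u$ of $\Lambda$ with $u\le\max\{1,m_i/\Lambda\}$. Its open exits have scales in $[u,\Lambda^2u)$. One of them starts at a fixed node of scale $m_i$, or else it starts at $\star$ and $m_i=t^*$. If there are sinks with $m_i=t^*$, attach $\star$ to $x_0$ as a leaf of their forest. By the construction of $F_u$, the starting points of the open exits to any one sink now lie in a single component.

*Eliminating the loose exits.* Fix $u$. Let an open exit $e$ to one of its sinks start at $x_e$ and carry $f_e$. By Poisson splitting, each loose exit can be given its own part $\xi_e$ of the capacity in $v_3$. The $\xi_e$ are independent Poisson variables with means $\lambda f_e$.

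We reroute the flow on these exits, keeping its supplies and demands, through the following arcs:

- both directions of each edge of $F_u$, with capacity $\lambda$ and price 0;
- each open firm exit, with capacity $2f_e$ and price 0;
- each open loose exit, once with capacity $\xi_e$ and price 0, and once with capacity $f_e$ and price 1.

The doubled firm exits fit in $3v_2$. Let $\Psi$ be the least total price. Minimum-cost flow duality, with integer potentials $\phi$ on the vertices of $F_u$, gives

$$\Psi=\max_\phi\Big(\sum_iZ_i(\phi)-\lambda\sum_{xy\in F_u}|\phi(x)-\phi(y)|\Big),$$

where, writing $\Delta_e=\phi(x_e)-h$ for the open exits to $i$,

$$Z_i(\phi)=\max_{h\in\mathbb Z}\Big(\sum_{e\text{ loose}}\big(f_e\min\{\Delta_e,1\}-\xi_e\Delta_e^+\big)-\sum_{e\text{ firm}}f_e|\Delta_e|\Big).$$

Fix $\phi$ and $i$. For at most one $h$ do the firm exits with $\Delta_e\ne0$ carry less than $1/4$. Every other $h$ gives a value of at most $-1/8$.

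If the exceptional $h$ exists, let $\beta\le1/8$ be the amount on the loose exits with $\Delta_e>0$. Its value is at most $\beta$, and it is at most $-1/8$ if one of these exits has $\xi_e\ge1$. Since $\lambda\ge12$,

$$\mathbb E\,e^{\lambda Z_i/2}\le e^{-\lambda\beta/2}+(1-e^{-\lambda\beta})e^{-\lambda/16}\le1.$$

If there is no exceptional $h$, the bound $\mathbb E\,e^{\lambda Z_i/2}\le1$ is immediate.

For fixed $\phi$, the $Z_i$ are independent. They depend only on the differences of $\phi$ along the at most $|Y_u|$ edges of $F_u$. Summing over these differences, we get

$$\mathbb E\,e^{\lambda\Psi/2}\le\Big(\sum_{h\in\mathbb Z}e^{-\lambda^2|h|/2}\Big)^{|Y_u|}\le\exp(3|Y_u|\Lambda^{-3}).$$

Jensen's inequality gives $\mathbb E\Psi\le|Y_u|\Lambda^{-3}$. We replace the flow on arcs of price 1 by direct moves, at a toll of at most $3\Lambda^2u$ per unit. By (5), the expected toll over all $u$ is $O(V/k)$.

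Finally, decompose the whole flow into paths, and delete those that start at $\star$. At most $\lambda$ units still pass through $\star$, all entering from $x_0$. The capacity of $v_4$ on $(x_0,t^*)$ carries them. □

A network lets mass travel through many balls, whereas each hub must reach its partners in one step. The next lemma removes this difference at the cost of a constant factor.

**Lemma 3.6.** *Let $\mathcal N$ be an integer network that routes $A_1$ into every $A_r$. One can compute radii $R_j$ with $\sum_jR_j=O(\|\mathcal N\|+n)$ such that, for every $r\ge2$, some perfect matching gives each hub $j$ a partner in $A_r$ within distance $R_j$.*

**Proof.** Regard $\mathcal N$ as a multiset of unit balls. Put $\rho_j=2\sum_RRw_{jR}$, and call $B(j,\rho_j)$ the *core* of $j$. By Markov's inequality, the fractional matching $y$ assigns at least half of $j$ inside its core. So the cores of any $m$ hubs together contain at least $m/2$ elements of $A_r$.

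*Prices.* Solve the following transportation problem. Each hub has capacity 1. Each ball $B$ has a demand of size $168\cdot2^{-l}$ for $l=0,\dots,L$. This demand can be served by hub $j$ at unit cost $13\rho_j+d(j,c_B)$, or left unserved at unit cost $2^{l+1}R_B$. Let $p_j\ge0$ be optimal dual prices of the hubs, and put

$$\tau(x)=\min_j\big(p_j+13\rho_j+d(j,x)\big),\qquad\omega_B=\min\{1,R_B/\tau(c_B)\}.$$

The function $\tau$ is positive and 1-Lipschitz. By complementary slackness, a demand is fully served if $2^{l+1}R_B>\tau(c_B)$, and is unserved if $2^{l+1}R_B<\tau(c_B)$. It is served only by hubs that attain the minimum in $\tau(c_B)$. Such a hub $j$ satisfies

$$d(j,c_B)\le\tau(c_B),\qquad\tau(j)\ge13\rho_j.\tag{6}$$

Ball $B$ receives at most $672R_B/\tau(c_B)$, and hubs with a positive price are full. Hence $\sum_jp_j\le672\|\mathcal N\|$, and $\sum_j\tau(j)=O(\|\mathcal N\|+n)$. This bounds $\tau$ independently of $L$, so we may take a polynomial $L$ with $2^L>\max\tau$. Then $B$ receives at least $168\omega_B$.

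*Bundles.* Suppose that, for some point $z_0$, the unbundled balls centred in $B(z_0,\tau(z_0)/2)$ have total $\omega$-weight at least $1/6$. Form a *bundle*, with *anchor* $z_0$, from some of them of total weight in $[1/6,7/6]$. Repeat this as long as possible.

Each bundle receives at least 28 units. By Hall's theorem, we can give the bundles disjoint sets of 28 hubs, each hub serving some ball of its bundle. By (6), these hubs are within $2\tau(z_0)$ of the anchor. The radii of the balls in the bundle sum to at least $\tau(z_0)/12$.

Let $X_j$ consist of $j$ and all points of the balls in its bundle, if it has one. Define

$$R_j=\max_{z\in X_j}\big(d(j,z)+9\tau(z)\big).$$

Then $R_j$ is at most $9\tau(j)$ plus a constant times the total radius of its bundle. This gives the bound on $\sum_jR_j$.

*Hall's condition.* Fix $r$ and $U\subseteq A_1$. Put $N=\bigcup_{j\in U}B(j,R_j)$ and $X_U=\bigcup_{j\in U}X_j$. We must show $|A_r\cap N|\ge|U|$.

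For $z\in X_U$, call $s\in[0,\tau(z)/2]$ *bad* if $d(z,c_B)\le s<d(z,c_B)+R_B$ for some unbundled ball $B$, and *good* otherwise. The balls concerned have total weight less than $1/6$ and satisfy $R_B\le\frac32\omega_B\tau(z)$. So the bad values have measure less than $\tau(z)/4$.

For $\theta$ uniform in $[0,1]$, let $s_z(\theta)$ be the least $s$ such that the good values in $[0,s]$ have measure $\theta\tau(z)/4$. Put

$$Y_\theta=\bigcup_{z\in X_U}B(z,s_z(\theta)).$$

Then $U\subseteq Y_\theta\subseteq N$, and almost surely no unbundled ball leaves $Y_\theta$.

When a point $x$ first enters $Y_\theta$ through $z$, we have $\tau(z)\ge\frac23\tau(x)$, and $s_z$ grows at rate at least $\tau(z)/4$. So $B(x,R)$ lies in $Y_\theta$ once $\theta$ has increased by a further $6R/\tau(x)$. In particular, a ball $B$ leaves $Y_\theta$ with probability at most $6\omega_B$.

Let $m$ bundles contain a ball that leaves $Y_\theta$ for some $\theta$, and let $H$ be the set of their $28m$ hubs. Then $\mathbb E\,\mathcal N(\delta Y_\theta)\le7m$. Also $H\cap U=\emptyset$, because a bundle with a hub in $U$ lies entirely in $X_U$.

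Each of these bundles has a ball centred in $B(z,\tau(z)/2)$ for some $z\in X_U$. Its anchor has $\tau(z_0)\le3\tau(z)$, so its hubs are within $8\tau(z)$ of $z$. By (6), their cores lie in $B(z,9\tau(z))\subseteq N$.

By (6) again, $\tau\ge12\rho_h$ on the core of each $h\in H$. So with probability at least $1/2$, either $h\in Y_\theta$ or the core of $h$ misses $Y_\theta$. From (3) and the property of cores,

$$|A_r\cap N|\ge|U|+|H\cap Y_\theta|-\mathcal N(\delta Y_\theta)+\tfrac12\,|\{h\in H:\text{the core of }h\text{ misses }Y_\theta\}|.$$

The right side has expectation at least $|U|+28m/4-7m=|U|$. □

We now return to the original instance. Let $c(BN)$ be the cost of the integer solution found by the Ball-Network heuristic. The parameters $\beta_1,\beta_2$ below take the place of $\alpha_1,\alpha_2$ in [15, Theorem 3.1].

**Theorem 3.7.** *Suppose that $c_a\le\beta_1(k)M_a$ and $M_a\le\beta_2(k)c_a$ for all $a\in A$. Then, for an absolute constant $C$,*

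$$\mathbb E\,c(BN)\le C\sqrt{\log k}\;\beta_1(k)\beta_2(k)\,OPT.$$

**Proof.** Consider Step 4 for a fixed $r$ and $S$. The set $I$ of unused elements is independent of $v_S$ and satisfies the hypothesis of Lemma 3.2(a). For $U=A_1\cap G_S$, we have $|I|-|U|=\epsilon_r(S)$. By Lemmas 3.1(b), 3.2 and 3.5, the expected toll summed over all $S$ is $O(n/k)$.

Summing over $r$ and adding the costs of the $v_S$ gives $\mathbb E\|\mathcal N\|=O(\lambda n)$. Lemma 3.6 then gives $\mathbb E\sum_jR_j=O(\lambda n)$ in the normalized instance. In the original distances this is $O(\lambda W')$.

Together with $\lfloor x^*\rfloor$, the output therefore satisfies $\mathbb E\sum_aM_ax_a=O(\lambda W)$. Finally, $W\le\beta_2(k)\,OPT$ and $c_a\le\beta_1(k)M_a$. □

## 4. The diameter cost function

In this section $d$ is again the given distance, and $\bar d$ is its shortest-path closure, in terms of which $M_a$ was defined.

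**Theorem 4.1.** *For diameter costs, integer demands and distances satisfying (1), the Ball-Network heuristic finds, in expected polynomial time, an integer solution of expected cost $O(\sqrt{\log k})\,OPT$.*

**Proof.** Since $\bar d\le d$, we may take $\beta_2=1$. Condition (1) does not imply $d=\bar d$, but we show that $\beta_1=3$ is valid.

A properly coloured polygon that uses at least three colours can be triangulated into triangles with three distinct colours. If some colour occurs once, draw all diagonals from that vertex. Otherwise cut off the middle one of three consecutive vertices with distinct colours, and use induction.

Let $i,i',i''$ be distinct elements of a cluster. Form a polygon from the edge $ii'$ and shortest paths from $i$ to $i''$ and from $i''$ to $i'$, colouring each vertex by its set. Applying (1) along the triangulation gives

$$d(i,i')\le\bar d(i,i'')+\bar d(i'',i').$$

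We can always choose $i''$ so that the hub is one of the three elements. The right side is then at most $3M_a$, and Theorem 3.7 applies. □

As $OPT$ is the value of the continuous problem, the same ratio holds against the integer optimum.

If fractional solutions are allowed, no rounding is needed. Solving (2) with the given distances produces a solution $x^*$ of diameter cost at most $2\,OPT$, by (1). For the integer problem, growth with $k$ is unavoidable under standard assumptions.

**Theorem 4.2.** *Consider the integer problem with diameter costs, unit demands and distances given by a weighted tree, where $k$ is part of the input.*

(a) *No polynomial-time algorithm has a constant ratio unless $\mathrm P=\mathrm{NP}$.*

(b) *For fixed $0<\delta<1/2$, no polynomial-time algorithm has ratio $O((\log k)^{1/2-\delta})$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{\operatorname{polylog}N})$.*

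*Both statements hold for randomized algorithms and expected ratios, with the corresponding randomized classes.*

**Proof.** We use the following standard consequence of the PCP theorem and parallel repetition [11, 16]. For $0<\eta<1/2$, a 3-CNF formula of size $N$ can be transformed in time $N^{O(\log(1/\eta))}$ into a regular bipartite graph, a label set $\Sigma$ of size $\eta^{-O(1)}$, and a nonempty set of allowed label pairs for each edge. If the formula is satisfiable, some labelling satisfies all edges. Otherwise no labelling satisfies more than a fraction $\eta$ of them. (Regularity follows from biregularity by copying vertices.)

Let $q$ be a prime, and take $\eta=1/(600q^2)$.

*A hitting set instance.* Replace each vertex $v$ by a *block*, which is a copy of a vector space over $\mathbb F_q$ of size $q^{O(1)}$. Assign distinct linear hyperplanes $C_{v\sigma}$ of this block to the labels $\sigma$. They have density $1/q$ and are pairwise independent. Let $m$ be the total size of the blocks, and put $p=2\lceil4q\ln(2|\Sigma|)\rceil$.

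For each edge $vv'$, put in a family $\mathcal E$ every set of at most $p$ elements of the two blocks that meets $C_{v\sigma}\cup C_{v'\sigma'}$ for all allowed pairs $(\sigma,\sigma')$. If the formula is satisfiable, the hyperplanes of a satisfying labelling form a set of size $m/q$ that meets every member of $\mathcal E$.

Suppose the formula is unsatisfiable, and let $Z$ be any set of at most $m/8$ elements. We claim that $Z$ misses some member of $\mathcal E$. Call a block *light* if $Z$ covers at most half of it. By regularity, at least half of the edges join light blocks.

In a light block, *list* the labels for which $Z$ covers at least $3/4$ of the hyperplane. If $h$ labels are listed, then $f=\sum_{\sigma\text{ listed}}(1_{C_{v\sigma}}-1/q)$ satisfies, on averaging over the block,

$$h/(4q)\le\mathbb E[f1_Z]\le(\mathbb Ef^2)^{1/2}\le\sqrt{h/q}.$$

So $h\le16q$. If every edge between light blocks had an allowed pair of listed labels, a random choice from the lists would satisfy a fraction at least $1/(512q^2)>\eta$ of the edges. Hence some such edge has no allowed listed pair.

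In each of its two blocks, every unlisted hyperplane has density at least $1/(4q)$ outside $Z$. Random sampling shows that at most $p/2$ elements outside $Z$ meet all these hyperplanes. The union over the two blocks is a member of $\mathcal E$ that misses $Z$. This proves the claim.

*The tree.* Put $b=2qm$ and $L=b^{q+1}$. Take $qp$ paths, each with $L$ vertices and unit edges. Join the first vertex of each path to a common root by an edge of length $L$.

For each *level* $s=1,\dots,q$, cut every path into *cells* of $b^s$ consecutive vertices. Group the cells into *rows* of $m$ cells, and identify the cells of each row with the $m$ elements above. Group the rows into *districts* of $2q$ rows, so that a district has $b^{s+1}$ vertices. Attach a *site* to the first vertex of each cell by a pendant edge of length $b^s$.

The set $A_1$ has one element at each path vertex and $qp$ elements at the root. There is one further set $A_r$ for every choice of a path, a level, a district, $q$ of its rows, and a member of $\mathcal E$ for each chosen row. This set has:

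- one element at every vertex of every path, except the first vertices of the chosen rows;
- one element at the site of each cell in the chosen members of $\mathcal E$;
- enough elements at the root to make $|A_r|=|A_1|$.

*Satisfiable formulas.* Fix a hitting set of size $m/q$. Give every path hub radius 1. For each level $s$, raise the radius to at least $b^s$ at the first vertex of each cell in the hitting set. Give the root hubs radius $3L$. The radii sum to at most $5qpL$.

Consider any $A_r$. In each chosen row, one of the raised hubs takes its own site, and the hubs before it in the row shift by one vertex. All other path hubs take the element at their own vertex, and the root hubs take the rest. The integer optimum is therefore at most $10qpL$.

*Unsatisfiable formulas.* Given an integer solution, let $R_j$ be the diameter of the cluster of hub $j$. Say that $j$ *reaches* the points within distance $R_j$ of it. Suppose that $\sum_jR_j\le qL/100$ on some path.

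Choose a level $s$ for which the *medium* hubs of this path, those with $b^s\le R_j<b^{s+1}$, have total at most $L/100$. Each of them reaches at most $3R_j/b^s$ sites of level $s$. So they reach at most 3% of these sites on the path. At most 24% of the rows have more than $m/8$ sites reached by medium hubs, and at most 48% of the districts have more than $q$ such rows.

A *large* hub, one with $R_j\ge b^{s+1}$, reaches at most $4R_j/b^{s+1}$ districts of the path. So at most 4% of the districts are reached by $q$ or more large hubs of the path.

Take a district with neither defect. In $q$ of its rows we can choose members of $\mathcal E$ whose sites are reached by no medium hub of the path. The corresponding set $A_r$ has only $L-q$ elements on the path, so at least $q$ hubs of the path have partners off it.

Each such partner is at a chosen site or at distance at least $L$. Its hub is therefore large and reaches the district, which is a contradiction. So every integer solution costs more than $qp\cdot qL/100$.

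*Parameters.* The gap between the two cases is $q/1000$. We have $\log m=O(\log N\log q)$ and $k\le1+q^2pL\,2^{2q}m^{pq}$. Thus $k$, the size of the instance and the time to construct it are all at most

$$2^{O(q^2\log^2q\,\log N)}.$$

A large constant $q$ proves (a). For (b), take $q=\Theta((\log N)^{1/\delta})$. The reduction is then quasi-polynomial and $\log k\le q^{2+\delta+o(1)}$, so $(\log k)^{1/2-\delta}=o(q)$. Markov's inequality gives the randomized statements. □

## References

[1] H.-J. Bandelt, Y. Crama and F.C.R. Spieksma, Approximation algorithms for multidimensional assignment problems with decomposable costs, Discrete Appl. Math. 49 (1994) 25–50.

[2] M. Bateni, M. Hajiaghayi and D. Marx, Approximation schemes for Steiner forest on planar graphs and graphs of bounded treewidth, J. ACM 58 (2011).

[3] S. Borgwardt, An LP-based, strongly-polynomial 2-approximation algorithm for sparse Wasserstein barycenters, Operational Research 22 (2022).

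[4] G. Borradaile, H. Le and C. Wulff-Nilsen, Greedy spanners are optimal in doubling metrics, arXiv:1712.05007.

[5] Y. Crama and F.C.R. Spieksma, Approximation algorithms for three-dimensional assignment problems with triangle inequalities, Eur. J. Oper. Res. 60 (1992) 273–279.

[6] I. Dinur, V. Guruswami, S. Khot and O. Regev, A new multilayered PCP and the hardness of hypergraph vertex cover, SIAM J. Comput. 34 (2005) 1129–1146.

[7] E. Eisenberg and D. Gale, Consensus of subjective probabilities: the pari-mutuel method, Ann. Math. Statist. 30 (1959) 165–168.

[8] J. Fakcharoenphol, S. Rao and K. Talwar, A tight bound on approximating arbitrary metrics by tree metrics, J. Comput. System Sci. 69 (2004) 485–497.

[9] M.X. Goemans and D.P. Williamson, A general approximation technique for constrained forest problems, SIAM J. Comput. 24 (1995) 296–317.

[10] L.-A. Gottlieb, A light metric spanner, arXiv:1505.03681.

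[11] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, Proof verification and the hardness of approximation problems, J. ACM 45 (1998) 501–555.

[12] D.R. Karger, Random sampling in cut, flow, and network design problems, Math. Oper. Res. 24 (1999) 383–413.

[13] J.R. Lee and A. Naor, Extending Lipschitz functions via random metric partitions, Invent. Math. 160 (2005) 59–95.

[14] C. Lund and M. Yannakakis, On the hardness of approximating minimization problems, J. ACM 41 (1994) 960–981.

[15] M. Queyranne and F.C.R. Spieksma, Approximation algorithms for multi-index transportation problems with decomposable costs, Discrete Appl. Math. 76 (1997) 239–253.

[16] R. Raz, A parallel repetition theorem, SIAM J. Comput. 27 (1998) 763–803.
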